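# Exact Sampling Laws and Minimax Reference Effects for Distribution-Valued Outcomes with Finite Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-valued outcome is usually seen only through a few draws, and treatment may change how many. This paper determines the resulting measurement error exactly for optimal transport to a benchmark with finitely many atoms. For independent draws from any distribution, in any dimension and for any integrable cost, an explicit sample transport rule is a population-optimal rule for the same atoms with random weights, and these weights are exactly Dirichlet. Hence, when the benchmark weights are multiples of $1/m$, the plug-in cost from $m$ draws is unbiased for the mean population cost to a Dirichlet-reweighted benchmark. For squared Euclidean cost and affinely independent atoms, linear combinations of these Dirichlet averages are the only averages over weights that $m$ draws identify. The law also yields minimax rates for $n$ units with $m$ draws each, given a bounded outcome space, a fixed benchmark with at least two atoms, and a known propensity with overlap. The rate for the reference-distance treatment effect is $n^{-1/2}+\{m\min(m,\log n)\}^{-1/4}$. For squared distances the exponent $1/4$ becomes $s/2$ when the population-averaged cost has smoothness $s\ge1$ in the weights. No regularity of individual distributions is assumed, and their dimension does not enter the rates.

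## 1 Introduction

Causal studies increasingly treat a whole distribution as the outcome of one unit, such as the test scores of a classroom or the consumption of a village. Souto (2026) proposes Wasserstein Causal Forests for such outcomes, together with a reference effect that measures whether treatment brings units closer to a benchmark represented by $K$ atoms. The theory in that paper takes unit-level quantiles as exactly observed and names within-unit measurement error as an open limitation. Its main application shows why the limitation matters. In Project STAR, treated classrooms have 7 to 20 tested students and controls have 13 to 29, so treatment changes the precision with which the outcome is measured.

On the real line, sampling error has a classical description: a sample quantile is a population quantile evaluated at a random Beta level. The law of that level does not depend on the unknown distribution, so it can be corrected for after pooling units. This description appears to rely on the ordering of the line. For vector outcomes, such as joint mathematics and reading scores, the cells of a transport map are determined simultaneously and their geometry depends on the unknown distribution.

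This paper shows that the ordering is not needed. Sampling error in the unit can be transferred exactly to the weights of the benchmark, where it has a known law and is independent of the unit.

There are three contributions:

1. An exact Dirichlet law for sample transport to finitely many atoms, with an identity for the expected plug-in cost (Theorem A.2).
2. A characterization of the identified weight averages for quadratic cost and affinely independent atoms, and an identification bound of order $K/m$ for any bounded cost (Theorems A.3 and A.4).
3. Matching upper and lower bounds for reference effects at a fixed benchmark, for all $n$ and $m$, under bounded distances and a known propensity (Theorem A.5).

**Related work.** Lin, Kong and Wang (2023) study causal effects on one-dimensional barycenters when unit-level estimation error is asymptotically negligible. Two-level sampling on the line is analyzed by Bigot et al. (2018), by Peng et al. (2026), who reduce it to binomial mixtures, and in the preprint arXiv:2612.35086. Li, Zhu and Chen (2026) treat multivariate barycenters by smoothing. For one distribution and a finite target, del Barrio, González-Sanz and Loubes (2024) prove central limit theorems. The sampling law below is exact at every sample size.

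Distribution-free coverage laws go back to Wilks (1941) and Tukey (1947), whose blocks are cut one at a time. Dirichlet laws also arise for vertices of the random polytopes of Dempster (1972) and Jacob et al. (2021), a construction that can be read as an assignment problem with a particular cost and a known sampling distribution. Hallin et al. (2021) prove that transport ranks are distribution-free. Closest is Ndiaye (2025), who uses the polyhedral partition induced by an augmented assignment for conformal calibration. That calibration corresponds to the first moment of the law proved here. The proof combines an exchange inequality from discrete convex analysis (Murota, 2003) with a stability and exchangeability argument in the spirit of Campi and Garatti (2008). The author knows of no earlier statement of the general law or of the expected-cost identity.

For binary draws, the resolutions $1/m$ and $(m\log n)^{-1/2}$ are due to Tian, Kong and Valiant (2017) and Vinayak et al. (2019). The lower bound below uses moment matching, as in those papers and in Cai and Low (2011). The upper bound borrows the idea of estimating a smooth surrogate without bias from Lepski, Nemirovski and Spokoiny (1999). What is new is that, for a fixed finite benchmark, the same resolutions are attainable for arbitrary outcome distributions in any dimension.

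## 2 Targets and Estimator

### 2.1 Sampled outcomes and causal targets

Units $i=1,\dots,n$ are i.i.d., with covariates $X_i$, treatment $A_i\in\{0,1\}$, and an outcome $Y_i$ that is a probability distribution on a standard Borel space $\mathcal Z$. The outcome is latent. What is observed are draws $Z_{i1},\dots,Z_{im_i}$, which are i.i.d. from $Y_i$ given $(X_i,A_i,Y_i,m_i)$. The count satisfies $m_i\ge m$ and may otherwise depend on covariates, treatment and outcome. Assume consistency, $Y^a\perp A\mid X$, and $0<e(X)<1$, where $e(x)=\mathbb P(A=1\mid X=x)$.

The benchmark is $\sum_{k=1}^Kw_k\delta_{y_k}$, and $c_k(z)$ is the measurable cost of sending $z$ to $y_k$. For $v$ in the probability simplex $\Delta\subset\mathbb R^K$, put
$$
V_Y(v)=\min_\pi\int c_k(z)\,d\pi(z,k),
$$
where $\pi$ ranges over couplings of $Y$ and $v$. When $c_k(z)=|z-y_k|^2$, this is $W_2^2(Y,\sum_kv_k\delta_{y_k})$. When costs lie in $[0,1]$, rerouting the excess mass gives
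$$
|V_Y(v)-V_Y(v')|\le\tfrac12\|v-v'\|_1. \tag{1}
$$
For such costs and $0<\alpha\le1$, define
$$
F_a(v)=\mathbb E\{V_{Y^a}(v)^\alpha\},\qquad \theta_\alpha=F_1(w)-F_0(w). \tag{2}
$$
With quadratic cost, $\theta_{1/2}$ is the reference effect of Souto (2026), except that the unit's distribution is not replaced by a quantile grid. The contrast $\theta_1$ is its squared-distance version.

### 2.2 The sample transport rule and its error law

Fix positive integers $r=(r_1,\dots,r_K)$ with sum $N$, and take $N-1$ draws from one unit. Let $\mathbf e_k$ be the $k$th unit vector. Let $b_k$ be the least total cost of assigning these draws to the atoms with capacities $r-\mathbf e_k$, so that one place at atom $k$ stays empty. Define
$$
T(z)=\arg\min_k\{c_k(z)+b_k\},\qquad U_k=Y\{T=k\}, \tag{3}
$$
with ties broken by the randomization in Appendix A.1. The rule $T$ is computed from the sample, while its true cell masses $U$ are unobserved.

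Theorem A.2 states that, for every $Y$ with integrable costs,
$$
T\text{ is optimal from }Y\text{ to }\sum_kU_k\delta_{y_k},\qquad U\sim\operatorname{Dirichlet}(r). \tag{4}
$$
In particular, $U$ is independent of $(X,A,Y)$. On the line with quadratic cost, the cells of $T$ are bounded by order statistics and (4) is the law of uniform spacings.

If $\widehat Y_N$ is the empirical distribution of $N$ draws, the same theorem gives
$$
\mathbb E\{V_{\widehat Y_N}(r/N)\mid Y\}=\int V_Y(v)\,d\mathcal D_r(v), \tag{5}
$$
where $\mathcal D_r$ is the Dirichlet law. In expectation, sampling the unit is the same as applying the Bayesian bootstrap (Rubin, 1981) to the benchmark.

### 2.3 What finitely many draws identify

Identity (5) with $N=m$ supplies a latent estimand whose estimation has no measurement bias. For bounded costs, let $H_i$ be the plug-in cost $V_{\widehat Y_m}(r/m)$ from the first $m$ draws of unit $i$. Its adjusted arm contrast equals
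$$
\int\mathbb E\{V_{Y^1}(v)-V_{Y^0}(v)\}\,d\mathcal D_r(v).
$$
Since $H_i$ is a bounded scalar outcome, ordinary doubly robust inference applies to this contrast with $m$ fixed, under the usual overlap and nuisance conditions (Souto, 2026, Theorem A.4).

For quadratic cost and affinely independent atoms, Theorem A.3 shows that combinations of these averages exhaust the identified averages over weights. The cost at a fixed weight vector is then only partially identified. For any costs in $[0,1]$, Theorem A.4 bounds the width of the identified set for $F_a(w)$ by $C(K/m)^\alpha$, with $C$ absolute. For comparison, when $\alpha=1$ and $m\ge K\ge2$, the plug-in bias is of order $\sqrt{K/m}$ for zero-one cost with $Y$ and the benchmark both uniform on the atoms.

### 2.4 Calibration to a fixed benchmark

Because the law of $U$ is known, each unit can be reweighted so that $U$ concentrates near $w$. The estimator divides a unit's draws into three blocks. The first constructs $T$. The second gives a pilot cost. The third estimates a smooth function of $U$ and $V_Y(U)$, both of which are ordinary means once $T$ is fixed. The resulting unit-level statistics are combined by inverse-propensity weighting.

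For costs in $[0,1]$, fixed $K$ and $w$, and a known propensity with overlap, the root mean squared error is at most a constant times
$$
\varrho_{n,m}(s)=n^{-1/2}+\{m\min(m,\log n)\}^{-s/2}. \tag{6}
$$
This holds with $s=\alpha$ and no further assumption. For $\alpha=1$, it holds with any $s>1$ such that $F_0$ and $F_1$ are Hölder of order $s$ near $w$. That condition concerns averages across units and can hold even if every unit's distribution is discrete. When the cost is a power of a metric and $K\ge2$, Theorem A.5 shows that no estimator improves on (6).

Uniform root-$n$ estimation is therefore possible exactly when $m\gtrsim n^{1/s}/\log n$. For the unrestricted reference distance, the threshold is $n^2/\log n$.

## 3 Class-Size Illustration

Let every unit in both arms have the uniform distribution on $[0,1]$, so treatment has no effect. Use quadratic cost and a benchmark with equal masses at $1/4$ and $3/4$. If $v$ is the first weight, then $V_Y(v)=1/48+(v-1/2)^2/2$. By (5), the expected plug-in cost for an even class size $N$ is
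$$
\frac1{48}+\frac1{8(N+1)}.
$$
Treated classes of 14 and control classes of 22 produce a false squared reference effect of $1/345$, about 14 percent of the true squared distance. Smaller classes appear to move away from the benchmark however many classes are observed. This calculation illustrates a mechanism and is not a reanalysis of Project STAR.

The identity also shows how to remove the bias. Let $H^{(2)}$ and $H^{(4)}$ be the plug-in costs from two and four draws. The corresponding Beta laws are symmetric, with variances $1/12$ and $1/20$. Hence $(5H^{(4)}-3H^{(2)})/2$ has mean exactly $F_a(1/2)$ under arm $a$ whenever $F_a$, with $\alpha=1$, is a polynomial of degree at most three. This holds for a two-atom benchmark in any dimension.

## 4 Conclusion

For transport to a finite benchmark, within-unit sampling acts as an independent Dirichlet perturbation of the benchmark weights. This identifies what the plug-in cost estimates, provides latent contrasts that are estimable from small units, and leads to the minimax cost of keeping the benchmark fixed.

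The results require conditionally independent draws within units. The minimax theorem assumes a known propensity and a known smoothness order, and its constants depend on the benchmark. The dependence on $K$ in Theorem A.4 is not claimed to be sharp. Continuous or estimated benchmarks are not covered, and no numerical evaluation of the estimator is reported.

## References

Bernstein, S. N. (1938). Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.* 2.

Bigot, J., Gouet, R., Klein, T. and López, A. (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electron. J. Stat.* 12.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19.

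del Barrio, E., González-Sanz, A. and Loubes, J.-M. (2024). Central limit theorems for semi-discrete Wasserstein distances. *Bernoulli* 30.

Dempster, A. P. (1972). A class of random convex polytopes. *Ann. Math. Statist.* 43.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49.

Jacob, P. E., Gong, R., Edlefsen, P. T. and Dempster, A. P. (2021). A Gibbs sampler for a class of random convex polytopes. *J. Amer. Statist. Assoc.* 116.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, P., Zhu, C. and Chen, X. (2026). Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300.

Lin, Z., Kong, D. and Wang, L. (2023). Causal inference on distribution functions. *J. R. Stat. Soc. B* 85.

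*Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes* (2026). arXiv:2612.35086.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Ndiaye, E. (2025). Beyond uncertainty sets: leveraging optimal transport to extend conformal predictive distribution to multivariate settings. arXiv preprint.

Newman, D. J. and Shapiro, H. S. (1964). Jackson's theorem in higher dimensions. In *On Approximation Theory*. Birkhäuser.

Peng, J., Stijven, F., Wang, L. and Gilbert, P. B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9.

Souto, H. G. (2026). Wasserstein causal forests for distribution-valued outcomes. arXiv:2609.35898.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. arXiv:1709.02707.

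Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Ann. Math. Statist.* 18.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12.

## A Estimator Details and Theory

### A.1 The exact sampling law

Fix $Y$. Attach to each draw an independent vector $\xi\sim\operatorname{Unif}[0,1]^K$, and replace $c_k(Z)$ by $\tilde c_k(Z)=(c_k(Z),\xi_k)$. Add these pairs coordinatewise and compare them lexicographically. This order is compatible with addition, and an optimal assignment for $\tilde c$ is optimal for $c$. Distinct assignments of draws to atoms have distinct totals almost surely.

In (3), $b_k$ and the minimum are understood in this sense, and $U_k$ is the probability that a fresh draw with its own $\xi$ is sent to $k$. Remaining ties have probability zero and go to the smallest index. Write $T^r,U^r$ to indicate the capacities.

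**Lemma A.1 (stability).** If $T^r$ is built from $Z_1,\dots,Z_{N-1}$ and $T^r(Z_N)=j$, then the rule $T^{r+\mathbf e_j}$ built from $Z_1,\dots,Z_N$ equals $T^r$.

**Proof.** Let $\Phi(u)$ be the least cost of assigning $Z_1,\dots,Z_{N-1}$ with capacities $u$, so that $b_k=\Phi(r-\mathbf e_k)$. Whenever $u=r+\mathbf e_j-\mathbf e_k-\mathbf e_l$ is nonnegative,
$$
\Phi(u)+b_j\ge b_k+b_l. \tag{7}
$$
This is an equality if $j\in\{k,l\}$. Otherwise, take optimal assignments $\sigma$ for $u$ and $\tau$ for $r-\mathbf e_j$, and draw an arrow from $\sigma(i)$ to $\tau(i)$ for each draw $i$. Out-degree minus in-degree equals $2\mathbf e_j-\mathbf e_k-\mathbf e_l$. A maximal trail of distinct arrows starting at $j$ therefore ends at $k$ or $l$. Interchange $\sigma(i)$ and $\tau(i)$ along this trail. The combined cost is unchanged, and the two capacity vectors become $r-\mathbf e_k$ and $r-\mathbf e_l$. This proves (7).

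Let $b_k'$ be the least cost of assigning all $N$ draws with capacities $r+\mathbf e_j-\mathbf e_k$. Sending $Z_N$ to $j$ gives $b_k'\le\tilde c_j(Z_N)+b_k$. Sending it to any available $l$ costs at least
$$
\tilde c_l(Z_N)+\Phi(r+\mathbf e_j-\mathbf e_k-\mathbf e_l)\ \ge\ \tilde c_l(Z_N)+b_l-b_j+b_k\ \ge\ \tilde c_j(Z_N)+b_k,
$$
by (7) and $T^r(Z_N)=j$. Thus $b'_k=b_k+\tilde c_j(Z_N)$ for every $k$. A common shift does not change the rule. $\square$

**Theorem A.2 (Dirichlet law and expected cost).** Let $c_1,\dots,c_K\in L^1(Y)$, and let $r$ have positive integer entries with sum $N$. Then (4) and (5) hold. Identity (5) also holds when some $r_k$ vanish and $N\ge1$, with $\mathcal D_r$ supported on the corresponding face of $\Delta$.

**Proof.** Let $\beta_k$ be the first coordinate of $b_k$. For any coupling $\pi$ of $Y$ and $U^r$,
$$
\int c_k(z)\,d\pi+\sum_kU^r_k\beta_k\ge\int\min_k\{c_k(z)+\beta_k\}\,dY(z).
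$$
The coupling induced by $T^r$ attains equality, so it is optimal.

Let $\sigma$ be the almost surely unique optimal assignment of $Z_1,\dots,Z_N$ with capacities $r$. The best assignment that sends $Z_N$ to $k$ costs $\tilde c_k(Z_N)+b_k$, so $\sigma(N)=T^r(Z_N)$. For bounded measurable $f$, Lemma A.1 gives
$$
\mathbb E\{U_j^rf(U^r)\}=\mathbb E[1\{\sigma(N)=j\}f(U^r)]=\mathbb E[1\{\sigma(N)=j\}f(U^{r+\mathbf e_j})].
$$
The vector $U^{r+\mathbf e_j}$ is a symmetric function of the $N$ draws, and exactly $r_j$ of those draws are assigned to $j$. Exchangeability therefore yields
$$
\mathbb E\{U_j^rf(U^r)\}=\frac{r_j}N\,\mathbb Ef(U^{r+\mathbf e_j}).
$$
Iterating, for every multi-index $\gamma$,
$$
\mathbb E\prod_k(U_k^r)^{\gamma_k}=\frac{\prod_kr_k(r_k+1)\cdots(r_k+\gamma_k-1)}{N(N+1)\cdots(N+|\gamma|-1)}.
$$
These are the moments of $\mathcal D_r$, and moments determine a law on $\Delta$. This proves (4).

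Finally, optimality of $T^r$ and exchangeability give
$$
\mathbb EV_Y(U^r)=\mathbb E\,c_{\sigma(N)}(Z_N)=\mathbb E\,\frac1N\sum_{i=1}^Nc_{\sigma(i)}(Z_i).
$$
The last average is $V_{\widehat Y_N}(r/N)$, because a transportation problem with integer margins has an integer optimum. Atoms with $r_k=0$ can be deleted. $\square$

The proof does not use the geometry of $\mathcal Z$. Atoms and singular components of $Y$ are allowed. The tie-breaking variables are needed for the law of $U$, but they do not appear in (5).

### A.2 Exact and partial identification

Say that $m$ draws *identify* a bounded functional $\Psi(Y)$ if $\mathbb E\Psi(Y)$ agrees under any two laws of $Y$ that induce the same joint law of $(Z_1,\dots,Z_m)$. A functional with an unbiased estimator from $m$ draws is identified. Under the assumptions of Section 2.1, covariate adjustment recovers this joint law for each potential outcome.

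**Theorem A.3 (the identified averages).** Let $\mathcal Z\subset\mathbb R^d$ be nonempty, bounded and open, and let $c_k(z)=|z-y_k|^2$ with $y_1,\dots,y_K$ affinely independent. Let $\nu$ be a finite signed measure on $\Delta$, and let $m\ge1$. Then $m$ draws identify $\int V_Y(v)\,d\nu(v)$ if and only if
$$
\nu\in\operatorname{span}\{\mathcal D_r:\ r\in\mathbb N_0^K,\ |r|=m\}.
$$
Sufficiency holds for all bounded costs.

**Proof.** Sufficiency is (5). Necessity is proved by induction on $K$, the case $K=1$ being trivial.

The affine map $z\mapsto(c_k(z)-c_1(z))_{k\ge2}$ is onto $\mathbb R^{K-1}$, and hence open. There are therefore points $z_1,\dots,z_K\in\mathcal Z$, a number $\epsilon>0$, and constants $u_j,u'_k$ such that
$$
c_k(z_j)=\epsilon1\{k>j\}+u_j+u'_k.
$$
Take $Y=\sum_jp_j\delta_{z_j}$. For $j<K$, write $x_j=p_1+\dots+p_j$ and $t_j=v_1+\dots+v_j$. The max-flow min-cut theorem gives
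$$
V_Y(v)=\epsilon\max\{0,\max_{j<K}(x_j-t_j)\}+\sum_jp_ju_j+\sum_kv_ku'_k.
$$

An identified function of $p$ must be a polynomial of degree at most $m$. Otherwise some finitely supported signed measure annihilates all such polynomials but not the function. Its normalized positive and negative parts would be two laws of $Y$ that $m$ draws cannot distinguish.

Thus $\int\max\{0,\max_j(x_j-t_j)\}\,d\nu$ is a polynomial of degree at most $m$ on $\mathcal O=\{0<x_1<\dots<x_{K-1}<1\}$. Its right derivative in direction $(1,\dots,1)$ is $\nu(\Delta)-S_\nu(x)$, where
$$
S_\nu(x)=\nu\{t_j>x_j\text{ for all }j<K\}.
$$
So $S_\nu$ is a polynomial of degree at most $m-1$ on $\mathcal O$.

The values of $S_\nu$ on $\mathcal O$ determine $\nu$ on $\{v_1>0\}$. Indeed, right-continuity determines $S_\nu$ at all nondecreasing $x\in[0,1)^{K-1}$. Since $t$ is nondecreasing, any other $x\in[0,1)^{K-1}$ can be replaced by its running maximum. The resulting upper orthants determine a signed measure on $(0,1]^{K-1}$.

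Now consider the measures $\mathcal D_r$ with $|r|=m$ and $r_1\ge1$. They are carried by $\{v_1>0\}$. They are linearly independent, since those on different open faces are mutually singular and those on one face have distinct monomial densities of equal degree. Their number is $\binom{m+K-2}{K-1}$, which is the dimension of the polynomials of degree at most $m-1$ in $K-1$ variables. Each gives an identified functional, so the functions $S_{\mathcal D_r}$ form a basis of that space.

Subtracting a combination of these measures from $\nu$ leaves a measure carried by $\{v_1=0\}$ whose functional is still identified. The induction hypothesis applies to it. $\square$

In particular, for $K\ge2$ no finite $m$ identifies the cost at a fixed interior $w$. The next result bounds the remaining ambiguity.

**Theorem A.4 (width of the identified set).** Let the costs lie in $[0,1]$, and let $0<\alpha\le1$. If two laws of $Y$ induce the same law of $m$ draws, then, for every $w\in\Delta$, their values of $\mathbb E\{V_Y(w)^\alpha\}$ differ by at most $C(K/m)^\alpha$. The constant $C$ is absolute.

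**Proof.** Assume $m\ge16K$, since otherwise the claim is trivial, and put $\ell=\lfloor m/4\rfloor$. Adding an atom of weight zero if necessary, assume $K\ge2$.

Build $T$ from $K-1$ draws with $r=(1,\dots,1)$, so that $U$ is uniform on $\Delta$. Given $T$, a fresh draw gives unbiased estimates $1\{T(Z)=k\}$ of $U_k$ and $c_{T(Z)}(Z)$ of $V_Y(U)$. Products over distinct draws show that
$$
\Psi(Y)=\mathbb E\{\kappa(U)Q(V_Y(U))\mid Y\}
$$
is identified for any polynomials $\kappa,Q$ of degree at most $\ell$. By Jackson's theorem, $Q$ can be chosen with $|Q(t)-t^\alpha|\le C\ell^{-\alpha}$ on $[0,1]$. It suffices to find $\kappa\ge0$ with
$$
\mathbb E\kappa(U)=1,\qquad\mathbb E\{\kappa(U)\|U-w\|_1\}\le CK/\ell. \tag{8}
$$
Then (1) and Jensen's inequality give $|\Psi(Y)-V_Y(w)^\alpha|\le C(K/m)^\alpha$ for every $Y$.

The construction follows Newman and Shapiro (1964). Represent $U_k=|\zeta_k|^2$ with $\zeta$ uniform on the unit sphere of $\mathbb C^K$. Let $\zeta^0=(\sqrt{w_k})_k$ and $t=\operatorname{Re}\langle\zeta,\zeta^0\rangle$. The orthonormal polynomials $p_j$ for the law of $t$ are Gegenbauer polynomials with parameter $\lambda=K-1$. They satisfy $tp_j=a_{j+1}p_{j+1}+a_jp_{j-1}$, where
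$$
2a_j\ge4a_j^2=1-\frac{\lambda(\lambda-1)}{(j+\lambda)(j+\lambda-1)}\ge1-\frac{\lambda^2}{j^2}.
$$
Let $P=\sum_{\ell/2\le j\le\ell}u_jp_j$, where $u$ is the positive unit eigenvector of the path graph on these $M\ge\ell/2$ indices. Then $\mathbb EP(t)^2=1$ and
$$
\mathbb E\{tP(t)^2\}\ge(1-4\lambda^2/\ell^2)\cos\{\pi/(M+1)\}\ge1-CK^2/\ell^2.
$$
Averaging $P(t)^2$ over the phases of $\zeta$ gives a nonnegative polynomial $\kappa(U)$ of degree at most $\ell$. Since $\|U-w\|_1\le2|\zeta-\zeta^0|=2\sqrt{2(1-t)}$, Cauchy–Schwarz proves (8). $\square$

### A.3 Minimax estimation at a fixed benchmark

Identify points of $\Delta$ with their first $K-1$ coordinates when taking derivatives or densities. Put $w_{\min}=\min_kw_k$ and $\mathcal N=\{v\in\Delta:\|v-w\|_1\le w_{\min}/2\}$. A function is in $\mathcal H^s(B)$ if, on $\mathcal N$, its derivatives through order $\lceil s\rceil-1$ are bounded by $B$, and those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant $B$.

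**Theorem A.5 (minimax rate).** Fix $K\ge2$, positive weights $w$, costs in $[0,1]$, and a known propensity in $[e_0,1-e_0]$ with $e_0>0$. Let $n\ge3$ and $m\ge1$. Consider either of two models:

- (i) $0<\alpha=s\le1$, with arbitrary potential-outcome laws;
- (ii) $\alpha=1<s$, with $F_0,F_1\in\mathcal H^s(B)$.

(a) There is an estimator with $\{\mathbb E(\widehat\theta-\theta_\alpha)^2\}^{1/2}\le C\varrho_{n,m}(s)$ throughout the model, where $C$ depends only on $(K,w,s,B,e_0)$. If $n\to\infty$ and $m\min(m,\log n)/n^{1/s}\to\infty$, then $\sqrt n(\widehat\theta-\widetilde\theta)\to0$ in $L^2$. Here $\widetilde\theta$ is the inverse-propensity estimator computed from the latent values $V_{Y_i}(w)^\alpha$.

(b) Suppose that $c_k(z)=d(z,y_k)^p$ for a metric $d$, some $p>0$, and distinct atoms in $\mathcal Z$. In (ii), suppose that $B$ is sufficiently large. Then every estimator has worst-case root mean squared error at least $c\varrho_{n,m}(s)$, with $c>0$ independent of $n$ and $m$.

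**Proof of (a).** The zero estimator suffices for bounded $m$, so assume that $m$ is large. Put
$$
N=\lfloor m/3\rfloor,\qquad L=\min(m,\log n),\qquad D^2=N\max(1,\epsilon L).
$$
The small constant $\epsilon>0$ is fixed in Step 4, and the constants in Steps 1 to 3 do not depend on it. For small $\epsilon$ and large $m$, $\sqrt N\le D\le N/(e^3K)$. Choose $r$ with $|r|=N$ and $|r_k-Nw_k|\le1$.

*Step 1: a weight that concentrates $U$ at $w$.* Let $f$ be the density of $\mathcal D_r$, with maximum $f^*$ attained at $v^*_k=(r_k-1)/(N-K)$. For $|v-w|\le N^{-1/2}$,
$$
\log\frac{f^*}{f(v)}=(N-K)\operatorname{KL}(v^*\|v)\le N\sum_k\frac{(v_k^*-v_k)^2}{v_k}\le C.
$$
By Chebyshev's inequality, half of the mass lies within $CN^{-1/2}$ of $w$. Hence $f^*\ge cN^{(K-1)/2}$.

Fix a nonnegative Schwartz function $J$ on $\mathbb R^{K-1}$ that is positive on the unit ball and has Fourier support in the unit ball. Let $\mathbf p(x)$ list the monomials of degree less than $s$, starting with $1$. Define
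$$
\Gamma=\mathbb E\,(\mathbf p\mathbf p^\top J)(D(U-w)),\qquad\kappa(v)=\mathbf e_1^\top\Gamma^{-1}(\mathbf pJ)(D(v-w)).
$$
The lower bound on $f$ gives $\Gamma\succeq cf^*D^{1-K}I$. The definition of $\kappa$ and the bound $f\le f^*$ then give
$$
\mathbb E\{\kappa(U)(U-w)^\gamma\}=1\{\gamma=0\}\ \ (|\gamma|<s),\qquad\mathbb E\{|\kappa(U)|\,|U-w|^t\}\le CD^{-t}\ \ (t=0,s). \tag{9}
$$
Also $\|\kappa\|_\infty\le C(D^2/N)^{(K-1)/2}\le Ce^{D^2/N}$. Since $\kappa$ has Fourier support in the ball of radius $D$, Bernstein's inequality bounds its partial derivatives of order $j$ by $D^j\|\kappa\|_\infty$.

Let $\varphi$ be a compactly supported function on $\mathbb R$, Hölder of order $s$, that equals $t^\alpha$ on $[0,1]$. Let $\varphi_D$ be its convolution with $D\chi(D\,\cdot)$, where $\chi$ is a real Schwartz function whose Fourier transform equals one near zero and is supported in $[-1,1]$. Taylor's formula and Bernstein's inequality give
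$$
\|\varphi_D-\varphi\|_\infty\le CD^{-s},\qquad\|\varphi_D^{(j)}\|_\infty\le CD^{j-\alpha}\quad(j\ge1). \tag{10}
$$

*Step 2: the unit-level statistic.* Condition on $Y$ and use three disjoint blocks of $N$ draws. Build $T=T^r$ from $N-1$ draws of the first block. Compute $\widehat V=V_{\widehat Y_N}(r/N)$ from the second. For each draw in the third, form
$$
S=\big(1\{T(Z)=1\},\dots,1\{T(Z)=K-1\},\ c_{T(Z)}(Z)\big)\in[0,1]^K.
$$
By Theorem A.2, its conditional mean is $\mu=(U,V_Y(U))$. Put $\mu_0=(w,\widehat V)$ and
$$
g(v,t)=\kappa(v)\{\varphi_D(t)-\varphi_D(\widehat V)\}.
$$
For each $j\le N$, take $j$ disjoint groups of $\lfloor N/j\rfloor$ draws from the third block, with means $\bar S_{j1},\dots,\bar S_{jj}$. Define
$$
H=\varphi_D(\widehat V)+\sum_{j=1}^N\frac1{j!}\nabla^jg(\mu_0)[\bar S_{j1}-\mu_0,\dots,\bar S_{jj}-\mu_0].
$$

Given the first two blocks, the mean of the sum is the degree-$N$ Taylor polynomial of $g$ at $\mu_0$, evaluated at $\mu$. All order-$j$ partial derivatives of $g$ are bounded by $Ce^{D^2/N}D^j$. The remainder is therefore at most
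$$
Ce^{D^2/N}\frac{(KD)^{N+1}}{(N+1)!}\le Ce^{-N}\le CD^{-s}.
$$
Since $\widehat V$ and $U$ are independent given $Y$, and $\mathbb E\kappa(U)=1$, the terms containing $\varphi_D(\widehat V)$ cancel in expectation. By (9) and (10),
$$
\mathbb E(H\mid Y)=\int\kappa(v)V_Y(v)^\alpha\,d\mathcal D_r(v)+O(D^{-s}),
$$
uniformly in $Y$. The measure $\kappa\,d\mathcal D_r$ does not depend on $Y$, so averaging across units replaces the integrand $V_Y(v)^\alpha$ by $F_a(v)$.

On all of $\Delta$, $F_a(v)$ differs from its Taylor polynomial at $w$ of degree less than $s$ by at most $C|v-w|^s$. In model (i) this follows from (1). In model (ii) it follows from smoothness on $\mathcal N$ and boundedness elsewhere. Writing $H^a$ for the statistic under $Y^a$, (9) gives
$$
|\mathbb EH^a-F_a(w)|\le CD^{-s}. \tag{11}
$$

*Step 3: variance.* Each $U_k$ has the law of an order statistic of $N-1$ uniform variables. Hoeffding's inequality makes $U-w$ sub-Gaussian at scale $N^{-1/2}$. The pilot $\widehat V$ has bounded differences $1/N$, and its mean is $\mathbb E\{V_Y(U)\mid Y\}$ by (5). McDiarmid's inequality and (1) therefore yield
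$$
\mathbb E\big(|\mu-\mu_0|^{2j}+|\widehat V-V_Y(w)|^{2j}\mid Y\big)\le(Cj/N)^j,\qquad j\ge1.
$$
Given the first two blocks, the $j$ group means are independent, and each satisfies $\mathbb E\|\bar S_{ji}-\mu_0\|_1^2\le C(|\mu-\mu_0|^2+j/N)$. Hence
$$
\mathbb E\Big(\prod_{i\le j}\|\bar S_{ji}-\mu_0\|_1^2\ \Big|\ Y\Big)\le(Cj/N)^j.
$$
At $\mu_0$, every partial derivative of $g$ with no derivative in $t$ vanishes. By (10), the others of order $j$ are at most $Ce^{D^2/N}D^{j-\alpha}$. Now apply Minkowski's inequality, together with $j^{j/2}/j!\le e^{j/2}/\sqrt{j!}$ and $\sum_jx^j/\sqrt{j!}\le\sqrt2e^{x^2}$. This gives
$$
\big[\mathbb E\{(H-V_Y(w)^\alpha)^2\mid Y\}\big]^{1/2}\le CN^{-\alpha/2}e^{C_1D^2/N}\le Cm^{-\alpha/2}n^{C_1\epsilon}. \tag{12}
$$

*Step 4: the causal estimator.* Fix $\epsilon$ small enough that also $C_1\epsilon\le\alpha/(8s)$, and set
$$
\widehat\theta=\frac1n\sum_{i=1}^n\Big\{\frac{A_i}{e(X_i)}-\frac{1-A_i}{1-e(X_i)}\Big\}H_i.
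$$
Its mean is $\mathbb EH^1-\mathbb EH^0$. By (11) and (12), its root mean squared error is at most
$$
C\big\{(mL)^{-s/2}+n^{-1/2}+n^{-1/2}m^{-\alpha/2}n^{\alpha/(8s)}\big\}.
$$
If $m\ge n^{1/(2s)}$, the last term is at most $n^{-1/2-\alpha/(8s)}$. Otherwise it is at most $n^{-3/8}\le C(mL)^{-s/2}$. This proves the risk bound.

If $mL/n^{1/s}\to\infty$, the first case holds eventually. Then $\widehat\theta-\widetilde\theta$ has mean $o(n^{-1/2})$ by (11) and variance $o(n^{-1})$ by (12). $\square$

**Proof of (b).** Take $m_i=m$ and potential outcomes independent of $X$, of the form $Y_x=\sum_kx_k\delta_{y_k}$ with random $x\in\mathcal N$.

For $u$ with zero sum, let $\|u\|_c$ be the least cost of a nonnegative flow between atoms with divergence $u$. This is a norm. For $x,v\in\mathcal N$,
$$
V_{Y_x}(v)=\|x-v\|_c.
$$
Indeed, every coupling gives a flow. Conversely, an optimal flow is acyclic, so it sends at most $\|x-v\|_1/2\le w_{\min}/2\le x_k$ out of atom $k$. Adding diagonal mass completes it to a coupling.

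Let $\Xi$ have a smooth density on the zero-sum hyperplane, supported in $\{\|u\|_1\le w_{\min}/4\}$. For $0<\tau\le1$, the derivatives of order $j\ge1$ of
$$
G_\tau(u)=\mathbb E\|u+\tau\Xi\|_c^\alpha
$$
are bounded by $C_j\tau^{\alpha-j}$. To see this, differentiate the density, and use that its derivatives integrate to zero while $\|\cdot\|_c^\alpha$ is $\alpha$-Hölder. Consequently, in model (ii), $\tau^{s-\alpha}G_\tau$ has Hölder norm of order $s$ bounded on bounded sets, uniformly in $\tau$.

Put $\ell=\min(m,\lceil\log n\rceil)$. By Bernstein (1938), every polynomial of degree at most $\ell$ has uniform distance at least $c_\alpha\ell^{-\alpha}$ from $|t|^\alpha$ on $[-1,1]$. Hahn–Banach duality gives random variables $\omega_0,\omega_1$ in $[-1,1]$, taken independent of $\Xi$, with equal moments through order $\ell$ and
$$
\mathbb E|\omega_1|^\alpha-\mathbb E|\omega_0|^\alpha\ge c_\alpha\ell^{-\alpha}.
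$$
Set $R=\eta\sqrt{\ell/m}$ and $\tau=\eta'R/\ell$, for small constants $\eta\le w_{\min}/8$ and $\eta'\le1$. The control outcome has $x=w+\Xi$. Under hypothesis $h\in\{0,1\}$, the treated outcome has
$$
x=\begin{cases}w+R\omega_h(\mathbf e_1-\mathbf e_2)+\tau\Xi,&\text{with probability }\tau^{s-\alpha},\\ w+\Xi,&\text{otherwise.}\end{cases}
$$
All these vectors lie in $\mathcal N$, and both hypotheses belong to the model when $B$ is large. For small $\eta'$, their targets differ by at least
$$
\tau^{s-\alpha}\{c(R/\ell)^\alpha-C\tau^\alpha\}\ge c(m\ell)^{-s/2}. \tag{13}
$$

To compare the observed laws, condition on $\Xi$ and on the first branch, and put $x^0=w+\tau\Xi$. Relative to $m$ draws from $Y_{x^0}$, the likelihood ratio under hypothesis $h$ is
$$
\mathbb E_{\omega_h}\prod_{i=1}^m(1+R\omega_h\psi_i),\qquad\psi_i=\frac{1\{Z_i=y_1\}}{x_1^0}-\frac{1\{Z_i=y_2\}}{x^0_2}.
$$
The $\psi_i$ are independent and centered, with variance $\sigma^2\le4/w_{\min}$. By orthogonality and moment matching, the squared $L^2$ distance between the two likelihood ratios is at most
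$$
4\sum_{j=\ell+1}^m\binom mj(R\sigma)^{2j}\le4\sum_{j=\ell+1}^m(e\eta^2\sigma^2)^j.
$$
This vanishes if $\ell=m$. Otherwise it is at most $e^{-2\ell}\le n^{-2}$ for small $\eta$. The total variation distance is thus at most $1/(2n)$ for one unit and $1/2$ for the whole sample. Le Cam's two-point inequality and (13) give the second term of (6).

For the first term, let the treated outcome mix $x=w+\Xi$ and $x=w+\Xi/2$ with proportions $1/2\pm c/\sqrt n$. Both mixtures belong to the model. Their targets differ by a positive constant times $n^{-1/2}$, and their $n$-unit laws have total variation distance at most $1/2$ for small $c$. A second application of Le Cam's inequality completes the proof. $\square$

The lower bound uses only distributions supported on the benchmark's own atoms, while the upper bound holds on every outcome space. For a fixed benchmark, allowing arbitrary multivariate outcomes therefore does not change the minimax rate.
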